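\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\allowdisplaybreaks

\begin{document}

\title{Tight Convergence Rates of Adam-type Policy Gradient\\ under Markovian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy gradient with AMSGrad updates (PG-AMSGrad) is known to approach stationarity at the rate $\cO(\log^2T/\sqrt T)$ under Markovian sampling, provided that no coordinate of the first gradient is small. For the same algorithm we prove the rate $\cO(G\sqrt{R\lambda dH/T})$, with no logarithm, no initial condition and no stabilizer. Here $R$ bounds the rewards, $G$ bounds the gradient estimator, $\lambda$ is an explicit smoothness constant, $d$ is the dimension, and $H=1/(1-\gamma)$ is the mixing scale of the sampler. We also prove a lower bound for small constant stepsizes. It matches in $T$ and $d$, and in $H$ as well when the Lipschitz constant of the score dominates $\lambda$. In that regime, Markovian sampling slows PG-AMSGrad by a factor of order $\sqrt H$ relative to its guarantee under independent sampling. The slowdown is caused by adaptivity: we show that it leaves the leading term when the second-moment estimate has a large enough floor, and in particular for vanilla policy gradient.
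\end{abstract}

\section{Introduction}

Policy gradient (PG) methods \citep{sutton} solve a reinforcement learning (RL) problem by stochastic gradient ascent over a parameterized class of policies. Their implementations differ from textbook stochastic gradient descent (SGD) in two ways. The samples come from a Markov chain whose law changes with the policy, and the update is usually of Adam type \citep{kingma}, so that each coordinate has its own data-dependent learning rate.

\citet{xiong} gave the first guarantee that covers both features. They studied PG with the AMSGrad update of \citet{reddi}, called PG-AMSGrad, and bounded the expected squared gradient norm by $\cO(\log^2T/\sqrt T)$ after $T$ iterations. Their bound needs every coordinate of the first stochastic gradient to exceed a constant in magnitude, and it degenerates as that constant vanishes. They left the optimality of the result open. A recent guarantee for AMSGrad with Markov chain gradients has the same rate and needs a positive stabilizer \citep{godichon}.
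{\em This paper determines how fast PG-AMSGrad converges in the worst case, and how much of its error is due to Markovian sampling.}

\subsection{Our Contribution}

Let $H=1/(1-\gamma)$, let the rewards lie in $[0,R]$, and let the score function be bounded by $c$ and $L$-Lipschitz. Put $G=2cRH$ and $\lambda=R(c^2H+L\sqrt H)$. In this summary the hyper-parameters $\beta_1,\beta_2$ are fixed.

Our results are as follows.
(1) PG-AMSGrad converges at the rate $\cO(G\sqrt{R\lambda dH/T})$ for all $\beta_1,\beta_2\in[0,1)$, even if its second-moment estimate starts at zero (Theorems~\ref{thm:const} and~\ref{thm:dim}). This removes the factor $\log^2T$ and the initial condition from the bound of \citet{xiong}, and improves its dependence on $d$ and $H$ polynomially.
(2) For $L\ge c^2$ and large $T$, no small constant stepsize gives a rate better than $G\sqrt{R^2L\sqrt H\cdot dH/T}$ (Theorem~\ref{thm:lower}). This matches (1) when $L\ge c^2\sqrt H$, and is within a factor $\cO(H^{1/4})$ of it otherwise. In both cases it separates Markovian from independent sampling by a power of $H$.
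(3) If the denominators of AMSGrad are at least $G/K$, the leading term is $\cO(KG\sqrt{R\lambda/T})$, with no mixing factor and no dimension (Theorem~\ref{thm:floor}). In particular, vanilla PG under Markovian sampling attains the usual bound for independent samples.

Each result has its own difficulty.
For (1), the learning rates have no upper bound, so a small bias in the gradient can become a large bias in the update. We clip the preconditioned gradient, and use the restarts of the sampler to show that a denominator cannot stay far below the true gradient for long.
For (2), we build an MDP in which small but persistent gradients are amplified by the normalization and then drive a ratchet that undoes the progress of the algorithm.
For (3), we use that the gradient of the value function solves the Poisson equation of the sampler, and show that its increments have mean square only $\cO(G^2)$.

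\subsection{Related Work}

\textbf{Convergence analysis of PG:}
\citet{zhang} introduced the unbiased Q-function estimator used here. \citet{yuan} analyzed vanilla PG with independent trajectories; Lemma~\ref{lem:smooth} follows their martingale argument and refines the term containing $L$. Regenerative analysis of online PG goes back to \citet{marbach}. Variance reduction gives better exponents in $T$ by changing the gradient estimator \citep{xu,paczolay}, and \citet{dong} combine it with normalized or scalar adaptive steps on one trajectory, up to an error floor. Our results concern PG-AMSGrad itself, for which the closest work is \citet{xiong}.

\textbf{Stochastic optimization with Markovian data:}
The Poisson equation is a classical tool for stochastic approximation \citep{bmp}. \citet{karimi} applied it to nonadaptive nonconvex methods, with constants that grow with the Poisson solution. \citet{dorfman} obtained the rate $\tilde\cO(\sqrt{\tau_{\rm mix}/T})$ for scalar AdaGrad with a multilevel Monte Carlo estimator. \citet{godichon} proved $\cO(\log^2T/\sqrt T)$ for a multilevel version of AMSGrad with a positive stabilizer. We use one step of the chain per update, and we need neither a stabilizer nor a logarithmic loss.

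\textbf{Convergence analysis of Adam-type algorithms in conventional optimization:}
\citet{zhou}, \citet{chen} and \citet{alacaoglu} studied nonconvex AMSGrad with unbiased gradients and denominators bounded away from zero. We borrow the shifted iterate for momentum from the first two, and summation by parts from the third. Replacing an adaptive learning rate by a predictable surrogate is an idea of \citet{ward}.

\textbf{Lower bounds:}
\citet{drori} showed that $T^{-1/2}$ is the worst-case rate of SGD with unbiased gradients. We know of no earlier lower bound showing that the Markovian sampler of PG slows an adaptive method. The mechanism in our example is inspired by Brownian ratchets \citep{reimann}.

\section{Preliminary}

\subsection{Markov Decision Process}

Consider an MDP with a countable state space $\mathcal S$, a finite action space $\mathcal A$, a transition kernel $P$, rewards $r(s,a)\in[0,R]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\zeta$. For a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, let
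\[
V_\theta(s)=\E\Big[\sum_{k\ge0}\gamma^kr(s_k,a_k)\Big|s_0=s\Big],\qquad
Q_\theta(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\theta(s').
\]
The discounted visitation distribution is $\mu_\theta(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k=s)$, where $s_0\sim\zeta$.

\subsection{Update Rule of AMSGrad}

Fix $\beta_1,\beta_2\in[0,1)$ and a \emph{floor} $G_0\ge0$. Starting from $m_0=0$ and $\hat v_0=G_0^2\mathbf 1$, AMSGrad processes gradients $g_t$ by
\begin{equation}\label{eq:ams}
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2\hat v_{t-1}+(1-\beta_2)g_t^2,\\
\hat v_t&=\max(\hat v_{t-1},v_t), & \theta_{t+1}&=\theta_t+\alpha_tm_t/b_t,\quad b_t=\sqrt{\hat v_t}.
\end{aligned}
\end{equation}
With $G_0=0$ this is the update in \citet{xiong}, written for ascent and with the customary convention for $\beta_1,\beta_2$. All our proofs also apply to the form in \citet{reddi}, where $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $v_0=0$.

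\subsection{Notations}

The symbol $\norm{\cdot}$ is the Euclidean norm. Products, quotients, absolute values and inequalities of vectors are coordinatewise, with $0/0=0$. Throughout,
\[
H=\frac1{1-\gamma},\qquad h=\frac{\beta_1}{1-\beta_1},\qquad \tau=H+h,\qquad \kappa=\sqrt{1-\beta_2}.
\]

\section{Convergence of PG-AMSGrad under Markovian Sampling}

\subsection{Policy Gradient and PG-AMSGrad}

We maximize $J(\theta)=(1-\gamma)\sum_s\zeta(s)V_\theta(s)\in[0,R]$. With this normalization the policy gradient is an expectation under a probability measure,
\[
\nabla J(\theta)=\E_{s\sim\mu_\theta,\,a\sim\pi_\theta(\cdot|s)}\big[Q_\theta(s,a)\nabla\log\pi_\theta(a|s)\big],
\]
which is the formula used by \citet{xiong}. Algorithm~\ref{alg} is their PG-AMSGrad. Its states follow the restart kernel $\gamma P+(1-\gamma)\zeta$ of \citet{konda}. The subroutine EstQ returns an unbiased estimate of $Q_\theta(s,a)$ that lies in $[0,2RH]$ (Appendix~\ref{app:estq}).

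\begin{algorithm}[h]
\caption{PG-AMSGrad}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\theta_1$, $\{\alpha_t\}$, $\beta_1$, $\beta_2$, $G_0$. Draw $s_1\sim\zeta$.
\FOR{$t=1,2,\dots$}
\STATE Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $\hat Q_t=\mathrm{EstQ}(s_t,a_t,\theta_t)$.
\STATE Set $g_t=\hat Q_t\nabla\log\pi_{\theta_t}(a_t|s_t)$ and compute $\theta_{t+1}$ by \eqref{eq:ams}.
\STATE Draw an independent $\omega_t\sim\mathrm{Bernoulli}(\gamma)$.
\STATE If $\omega_t=1$, draw $s_{t+1}\sim P(\cdot|s_t,a_t)$. Otherwise restart with $s_{t+1}\sim\zeta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Technical Assumptions}

We make one assumption, which is part of Assumption 1 of \citet{xiong}.

\begin{assumption}\label{asp}
For every $(s,a)$, the function $\theta\mapsto\log\pi_\theta(a|s)$ is differentiable. Its gradient has norm at most $c$ and is $L$-Lipschitz.
\end{assumption}

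It follows that $\norm{g_t}\le G:=2cRH$, and we always take $G_0\in[0,G]$. No mixing assumption is needed, because the restarts make the chain of any fixed policy mix in $\cO(H)$ steps.

\subsection{Convergence of PG-AMSGrad}

We begin with the regularity of the value function. The proofs of all lemmas and theorems are in the appendices.

\begin{lemma}[Smoothness of the value function]\label{lem:smooth}
Under Assumption~\ref{asp}, let $U=cRH^{3/2}$ and $\lambda=R(c^2H+L\sqrt H)$. For every $s$, the gradient $\nabla V_\theta(s)$ has norm at most $U$ and is $H\lambda$-Lipschitz in $\theta$. Hence $\nabla J$ is $\lambda$-Lipschitz and $\norm{\nabla J}^2\le c^2R^2H\le R\lambda$.
\end{lemma}

\begin{theorem}[Constant stepsize]\label{thm:const}
Suppose Assumption~\ref{asp} holds and $\alpha_t=\alpha>0$. For all $\beta_1,\beta_2\in[0,1)$, $G_0\in[0,G]$ and $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla J(\theta_t)}^2\le\frac{C_1}T+\alpha C_2,
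\qquad\text{where}\quad
C_1=\frac{GR}\alpha+\frac{6G^2d\tau}{1-\beta_2},\quad C_2=\frac{12G\lambda d\tau}{1-\beta_2}.
\]
\end{theorem}

Theorem 1 of \citet{xiong} has the same form, so the constants can be compared directly. Their initial condition forces the lower bound on the coordinates of $g_1$ to be at most $G/\sqrt d$. Fix the reward and policy constants and $\beta_1,\beta_2$, and consider a chain that mixes in $\Theta(H)$ steps. Then their $C_2$ is at least of order $d^2H^4\log^2(1/\alpha)$, while ours is of order $dH^3$.

\begin{theorem}[Diminishing stepsize]\label{thm:dim}
In the setting of Theorem~\ref{thm:const}, let $\alpha_t=\alpha/\sqrt t$ instead. Then for all $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla J(\theta_t)}^2\le\frac{GR/\alpha+2\alpha C_2}{\sqrt T}+\frac{6G^2d\tau}{(1-\beta_2)T}.
\]
For $\alpha=\frac\kappa5\sqrt{R/(\lambda d\tau)}$, the left side is at most $11\,G\sqrt{\dfrac{R\lambda d\tau}{(1-\beta_2)T}}$ for all $T\ge1$.
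\end{theorem}

Thus every $\alpha>0$ gives the rate $\cO(1/\sqrt T)$. The memory of the momentum and that of the chain enter through their sum $\tau$.

\begin{remark}\label{rem:iid}
If each $s_t$ is instead drawn afresh from $\mu_{\theta_t}$, the same proof gives both theorems with $\tau=1+h$ (see the end of Appendix~\ref{app:const}). We call this \emph{independent sampling}.
\end{remark}

With a positive floor, the factor $\tau$ can be removed from the leading terms even under Markovian sampling.

\begin{theorem}[Positive floor]\label{thm:floor}
Suppose Assumption~\ref{asp} holds, $G_0>0$ and $\alpha_t=\alpha\le G_0/(2\lambda\tau^2)$. Let $K=G/G_0$. Then for all $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla J(\theta_t)}^2\le\frac{2GR}{\alpha T}+14\alpha G\lambda K^2+\frac{2G^2d\tau(K-1)}T.
\]
\end{theorem}

For large $T$, the choice $\alpha=K^{-1}\sqrt{R/(7\lambda T)}$ gives the bound $11KG\sqrt{R\lambda/T}+\cO(1/T)$. A floor $G_0\ge G/\sqrt d$ therefore recovers the rate of Remark~\ref{rem:iid}. The proof uses the floor only through $b_1\ge G_0\mathbf 1$, so it also applies when this inequality comes from a condition on $g_1$.

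\subsection{Implication on Vanilla PG under Markovian Data}

If $G_0=G$ and $\beta_1=0$, then $b_t=G\mathbf 1$ for all $t$. Algorithm~\ref{alg} becomes PG-SGD, that is, $\theta_{t+1}=\theta_t+\eta g_t$ with $\eta=\alpha/G$. Theorem~\ref{thm:floor} then reads as follows.

\begin{proposition}\label{prop}
Under Assumption~\ref{asp}, PG-SGD with $\eta\le1/(2\lambda H^2)$ satisfies
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla J(\theta_t)}^2\le\frac{2R}{\eta T}+14\eta\lambda G^2.
\]
\end{proposition}

Up to numerical constants, this is the standard SGD bound for unbiased gradients of norm at most $G$. In Proposition 1 of \citet{xiong}, the term proportional to $\eta$ contains the mixing time and its square. Here the dependence between samples only restricts the range of $\eta$.

\section{Lower Bound for PG-AMSGrad under Markovian Sampling}

We now show that the factor $dH$ in Theorem~\ref{thm:const} is real when the floor is small.

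\subsection{The Hard Instance}

The following description is informal; Appendix~\ref{app:lower} gives the construction and the proof. The policy depends on three orthogonal directions $x,y,z$. In direction $x$, an occasional large gradient makes the learning rate small. Direction $y$ is spread over $d-2$ coordinates. Its stochastic gradients have size only $G/H$, but keep their sign for about $H$ steps. AMSGrad normalizes them, so $y$ diffuses with variance of order $\alpha^2dH$ per step. A periodic term in $J$ turns this diffusion into a steady motion of $z$ that lowers the return. The loss cancels the gain made along $x$, and the derivative in $x$ stays large forever.

\subsection{Tightness of the Convergence Rate}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $k_*>0$ with the following property. Fix $d\ge3$, $\gamma\in[1/2,1)$, $R,c>0$, $L\ge c^2$, $\beta_1,\beta_2\in[0,1)$ and $G_0\in[0,G]$. Put
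\[
K=G/G_0\in[1,\infty],\qquad\lambda_L=RL\sqrt H,\qquad\Xi=\min\{dH,\,K^2/H\}.
\]
There are $\alpha_0,\epsilon_0>0$, depending only on these parameters, such that the following holds for Algorithm~\ref{alg} with $\theta_1=0$ and any constant stepsize $\alpha\le\alpha_0$.
\begin{enumerate}
\item[(a)] Some finite MDP and policy class satisfying Assumption~\ref{asp} give
\[
\inf_{t\ge1}\E\norm{\nabla J(\theta_t)}^2\ge k_*\,\alpha G\lambda_L\Xi .
\]
\item[(b)] For each $T$, some such instance gives $\min_{t\le T}\E\norm{\nabla J(\theta_t)}^2\ge k_*\min\{GR/(\alpha T),\epsilon_0\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Worst-case rate]\label{cor}
In the setting of Theorem~\ref{thm:lower}, let $G_0\le cR/\sqrt d$ and $L\ge c^2\sqrt H$. For all sufficiently large $T$,
\[
\inf_{0<\alpha\le\alpha_0}\ \sup_{\text{\rm instances}}\ \min_{t\le T}\E\norm{\nabla J(\theta_t)}^2
=\Theta\bigg(G\sqrt{\frac{R\lambda dH}T}\bigg),
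\]
where the implied constants depend only on $\beta_1$ and $\beta_2$.
\end{corollary}

\begin{proof}
Here $\Xi=dH$ and $\lambda\le2\lambda_L$. The larger of the two bounds in Theorem~\ref{thm:lower} is at least $k_*\min\{\epsilon_0,G\sqrt{R\lambda_LdH/T}\}$. For the upper bound, apply Theorem~\ref{thm:const} with $\alpha=\sqrt{R/(\lambda dHT)}$ and use $\tau\le H/(1-\beta_1)$.
\end{proof}

The rate in Corollary~\ref{cor} is $\sqrt H$ times the guarantee for independent sampling in Remark~\ref{rem:iid}. For $c^2\le L<c^2\sqrt H$ we only have $\lambda\le2\sqrt H\lambda_L$. Our bounds then still match in $T$ and $d$, but leave a gap of at most $\cO(H^{1/4})$, and the separation from independent sampling is at least of order $H^{1/4}$.

\section{Conclusion}

PG-AMSGrad converges at the rate $\cO(G\sqrt{R\lambda dH/T})$ with no condition on its initialization, and this rate is attained in the worst case when $L\ge c^2\sqrt H$. The mixing factor $\sqrt H$ is present for floors $G_0\le G/(2H\sqrt d)$ and absent for floors $G_0\ge G/\sqrt d$.

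Several questions remain. We have not found the exact rate for intermediate floors, or the exact power of $H$ when $L<c^2\sqrt H$. The lower bound covers small constant stepsizes with fixed $\beta_1,\beta_2$, and not general schedules. We have not treated the temporal difference algorithm also studied by \citet{xiong}.

\newpage
\appendix
\noindent\textbf{\Large Supplementary Materials}

\section{EstQ Algorithm}\label{app:estq}

Given $(s,a,\theta)$, the estimator of \citet{zhang} draws an integer $M\ge0$ with $\Pr(M\ge k)=\gamma^{k/2}$. It runs a fresh trajectory from $(s'_0,a'_0)=(s,a)$ under $P$ and $\pi_\theta$, and returns
\[
\hat Q=\sum_{k=0}^M\gamma^{k/2}r(s'_k,a'_k).
\]
Then $\E\hat Q=Q_\theta(s,a)$ and $0\le\hat Q\le R/(1-\sqrt\gamma)\le2RH$.

\section{Proof of Lemma~\ref{lem:smooth}}

Write $V_\theta(s)=\sum_{n\ge1}\gamma^{n-1}f_n(\theta)$, where $f_n=\E[r_n]$ is the expected $n$-th reward from $s$. Restrict $\theta$ to a line traversed at unit speed, and let a prime denote differentiation along it. Put $\psi_k=(\log\pi_\theta(a_k|s_k))'$ for the $k$-th state and action, and $\Psi=\sum_{k=1}^n\psi_k$.

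There are countably many scores, each $L$-Lipschitz. So at almost every point of the line all of them are differentiable, with $|\psi_k'|\le L$. Likelihood ratios of $n$-step paths are bounded on compact sets of parameters. Dominated convergence therefore shows that $f_n'=\E[r_n\Psi]$, that $f_n'$ is locally Lipschitz, and that $f_n''=\E[r_n(\Psi^2+\Psi')]$ almost everywhere.

Differentiating $\sum_a\pi_\theta(a|s)=1$ once and twice gives
\[
\E[\psi_k|s_k]=0,\qquad \E[\psi_k'|s_k]=-I_k,\qquad\text{where } I_k=\E[\psi_k^2|s_k]\le c^2.
\]
Thus $\psi_k$ and $\psi'_k+I_k$ are martingale differences, with variances at most $c^2$ and $L^2$. In particular $\E\Psi^2\le nc^2$ and $|f_n'|\le Rc\sqrt n$. Moreover,
\[
f_n''=\E[r_n\Psi^2]-\E\Big[r_n\sum_kI_k\Big]+\E\Big[r_n\sum_k(\psi'_k+I_k)\Big].
\]
The first two expectations lie in $[0,Rnc^2]$, and the third has absolute value at most $RL\sqrt n$. Hence $|f_n''|\le R(nc^2+L\sqrt n)$.

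We have $\sum_n\gamma^{n-1}n=H^2$ and, by Jensen's inequality, $\sum_n\gamma^{n-1}\sqrt n\le H^{3/2}$. It follows that $\norm{\nabla V_\theta(s)}\le U$ and that both functions $\frac{H\lambda}2\norm\theta^2\pm V_\theta(s)$ are convex. The latter property is equivalent to $\nabla V_\theta(s)$ being $H\lambda$-Lipschitz. Averaging over $\zeta$ gives the claims on $J$. \qed

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

We prove, for every deterministic nonincreasing sequence $\alpha_t>0$, that
\begin{equation}\label{eq:master}
\sum_{t=1}^T\E\norm{\nabla J(\theta_t)}^2\le\frac{GR}{\alpha_T}+\frac{6Gd\tau}{1-\beta_2}\Big(G+2\lambda\sum_{t=1}^T\alpha_t\Big).
\end{equation}
Theorem~\ref{thm:const} is the case $\alpha_t=\alpha$.

\subsection{Supporting Lemmas}

Let $\F_t$ be the history up to and including $s_t$. It determines $\theta_t$, $m_{t-1}$ and $b_{t-1}$. Write $\nabla_t=\nabla J(\theta_t)$ and $u_t(s)=\nabla V_{\theta_t}(s)$, and put
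\[
\tilde g_t=g_t+u_t(s_{t+1})-u_t(s_t),\qquad\rho_t=u_{t+1}(s_{t+1})-u_t(s_{t+1}).
\]
Differentiating the Bellman equation gives the first identity below. The second follows from it because $(1-\gamma)\sum_s\zeta(s)u_t(s)=\nabla_t$:
\begin{equation}\label{eq:poisson}
\E[g_t+\omega_tu_t(s_{t+1})|\F_t]=u_t(s_t),\qquad\E[\tilde g_t|\F_t]=\nabla_t .
\end{equation}

Rescale by setting $\eta_t=\alpha_t/\kappa$, $B_t=b_t/\kappa$ and $\bar B=G/\kappa$. Induction in \eqref{eq:ams} gives
\begin{equation}\label{eq:basic}
B_{t-1}\le B_t\le\bar B\mathbf 1,\qquad|g_t|\le B_t,\qquad|m_t|\le B_t,\qquad\theta_{t+1}-\theta_t=\eta_tm_t/B_t .
\end{equation}
So $\norm{\theta_{t+1}-\theta_t}\le\eta_t\sqrt d$. By Lemma~\ref{lem:smooth},
\[
\norm{\nabla_{t+1}-\nabla_t}_1\le\lambda d\eta_t,\qquad\norm{\rho_t}_1\le H\lambda d\eta_t .
\]
Define
\[
\delta_t=\norm{B_t-B_{t-1}}_1,\quad e_t=\lambda d\eta_t+\delta_t,\quad
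w_t=\frac{\nabla_t}{\max(|\nabla_t|,B_{t-1})},\quad D_t=\norm{(|\nabla_t|-B_{t-1})_+}_1 .
\]
The vector $w_t$ is the preconditioned gradient clipped to $[-1,1]^d$. The \emph{deficit} $D_t$ measures how far the denominators are below the true gradient. Every error term will be charged to the quantities $e_t$.

\begin{lemma}\label{lem:clip}
For $s\le t$, we have $\norm{B_{t-1}(w_t-w_s)}_1\le\sum_{k=s}^{t-1}e_k$ and $\norm{\nabla_t-B_tw_t}_1\le D_t+\delta_t$.
\end{lemma}

\begin{proof}
For scalars let $\phi(x,B)=x/\max(|x|,B)$. Then $B\phi(x,B)$ is the projection of $x$ onto $[-B,B]$. It is $1$-Lipschitz in $x$ and differs from $x$ by $(|x|-B)_+$. Together with $|w_t|\le\mathbf 1$, the last fact proves the second claim.

If $B\le B'$, then $\phi(x,B)$ and $\phi(x,B')$ have the same sign, and
\[
B|\phi(x,B)|\le B'|\phi(x,B')|\le B'|\phi(x,B)|.
\]
Hence $B'|\phi(x',B')-\phi(x,B)|\le|x'-x|+B'-B$. Summing over the coordinates proves the first claim.
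\end{proof}

An \emph{episode} is a maximal interval of times with no restart inside it. Let $\sigma(t)$ be the first time of the episode that contains $t$, and let $\Gamma_t=\sum_{k=\sigma(t)}^{t-1}e_k$.

\begin{lemma}\label{lem:episode}
Suppose an episode $I$ starts at time $\sigma$. Let $\E_\sigma$ denote expectation given the history just before $s_\sigma\sim\zeta$ is drawn, and put $\bar e=\E_\sigma\sum_{t\in I}e_t$. Then $\E_\sigma|I|=H$ and
\[
\text{\rm(i) }\ \E_\sigma\sum_{t\in I}\Gamma_t=(H-1)\bar e,\quad
\text{\rm(ii) }\ \Big\|\E_\sigma\sum_{t\in I}g_t-H\nabla_\sigma\Big\|_1\le H\bar e,\quad
\text{\rm(iii) }\ \E_\sigma\sum_{t\in I}D_t\le(2H-1)\bar e .
\]
\end{lemma}

\begin{proof}
For $k\in I$, the number of times in $I$ after $k$ depends only on $\omega_k,\omega_{k+1},\dots$. It has mean $H-1$ and is independent of $\F_k$ and $g_k$, which determine $e_k$. This gives $\E_\sigma|I|=H$. Exchanging the order of summation gives (i), and in the same way
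\begin{equation}\label{eq:growth}
\E_\sigma\sum_{t\in I}\norm{B_t-B_{\sigma-1}}_1=H\,\E_\sigma\sum_{t\in I}\delta_t .
\end{equation}

The event $\{t\in I\}$ belongs to $\F_t$. Also $\omega_t=1$ for all $t\in I$ except the last. So \eqref{eq:poisson} yields
\[
\E_\sigma\sum_{t\in I}g_t=\E_\sigma\sum_{t\in I}\big(u_t(s_t)-\omega_tu_t(s_{t+1})\big)=\E_\sigma u_\sigma(s_\sigma)+\bar\rho=H\nabla_\sigma+\bar\rho,
\]
where $\bar\rho=\E_\sigma\sum_{t\in I}\omega_t\rho_t$. We have $\norm{\bar\rho}_1\le H\,\E_\sigma\sum_{t\in I}\lambda d\eta_t$, which proves (ii).

Since $|g_t|\le B_t$, the same identity gives the coordinatewise bound
\[
H(|\nabla_\sigma|-B_{\sigma-1})\le|\bar\rho|+\E_\sigma\sum_{t\in I}(B_t-B_{\sigma-1}).
\]
The right side is nonnegative. Taking positive parts, summing the coordinates and using \eqref{eq:growth}, we obtain $D_\sigma\le\bar e$. Finally, $D_t\le D_\sigma+\Gamma_t$ for $t\in I$, so (iii) follows from (i).
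\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}

If $T<H$, then \eqref{eq:master} follows from $\norm{\nabla_t}\le G$. So let $T\ge H$. Continue the algorithm with $\alpha_t=\alpha_T$ for $t>T$, and let $N$ be the last time of the episode that contains $T$. Since $\E[N-T]=H-1\le T$,
\[
\E\sum_{t=1}^Ne_t\le\mathcal E:=d\bar B+2\lambda d\sum_{t=1}^T\eta_t .
\]
An episode lies in $\{1,\dots,N\}$ exactly when it starts by time $T$, and this is known when it starts. We may therefore sum Lemma~\ref{lem:episode} over these episodes. All sums below run over $1\le t\le N$.

\textbf{Step 1: Establishing the ascent inequality.}
Smoothness and \eqref{eq:basic} give
\[
\ip{\nabla_t}{m_t/B_t}\le\frac{J(\theta_{t+1})-J(\theta_t)}{\eta_t}+\frac{\lambda d\eta_t}2 .
\]
Since $0\le J\le R$ and $1/\eta_t$ is nondecreasing, the first terms on the right sum to at most $R/\eta_T$. By Lemma~\ref{lem:clip}, $\ip{w_t}{m_t}\le\ip{\nabla_t}{m_t/B_t}+D_t+\delta_t$. Lemma~\ref{lem:episode}(iii) now yields
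\begin{equation}\label{eq:s1}
\E\sum\ip{w_t}{m_t}\le R/\eta_T+(2H+\tfrac12)\mathcal E .
\end{equation}

\textbf{Step 2: Removing the momentum.}
We have $g_t=m_t+h(m_t-m_{t-1})$. Summation by parts gives
\[
\sum\ip{w_t}{g_t-m_t}=h\ip{w_{N+1}}{m_N}+h\sum\ip{w_t-w_{t+1}}{m_t}\le hd\bar B+h\sum e_t,
\]
where we used $|m_t|\le B_t$ and Lemma~\ref{lem:clip}. Thus
\begin{equation}\label{eq:s2}
\E\sum\ip{w_t}{g_t}\le\E\sum\ip{w_t}{m_t}+2h\mathcal E .
\end{equation}

\textbf{Step 3: Bounding the Markovian bias.}
By $|g_t|\le B_t$ and Lemma~\ref{lem:clip}, we have $\ip{w_{\sigma(t)}-w_t}{g_t}\le\Gamma_t+2\delta_t$. The expected sum of these terms is at most $(H+1)\mathcal E$. The vector $w_\sigma\in[-1,1]^d$ is known before $s_\sigma$ is drawn, so Lemma~\ref{lem:episode}(ii) lets us replace $g_t$ by $\nabla_{\sigma(t)}$ at a total cost of $H\mathcal E$. Hence
\begin{equation}\label{eq:s3}
\E\sum\ip{w_{\sigma(t)}}{\nabla_{\sigma(t)}}\le\E\sum\ip{w_t}{g_t}+(2H+1)\mathcal E .
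\end{equation}

\textbf{Step 4: Concluding.}
All coordinates of $\nabla_t$ and $B_t$ are at most $\bar B$ in absolute value. Therefore
\[
\norm{\nabla_t}^2\le\norm{\nabla_{\sigma(t)}}^2+2\bar B\Gamma_t\le\bar B\big(\ip{w_{\sigma(t)}}{\nabla_{\sigma(t)}}+2\Gamma_t\big).
\]
Combining this with \eqref{eq:s1}--\eqref{eq:s3} and Lemma~\ref{lem:episode}(i), we obtain
\[
\E\sum\norm{\nabla_t}^2\le\bar B\big(R/\eta_T+(6H+2h)\mathcal E\big).
\]
Since $N\ge T$ and $6H+2h\le6\tau$, this proves \eqref{eq:master}. \qed

For Remark~\ref{rem:iid}, regard each iteration as an episode. Then $\E_\sigma g_\sigma=\nabla_\sigma$, so Lemma~\ref{lem:episode} holds with $1$ in place of $H$ and with $\bar\rho=0$. The four steps are unchanged.

\section{Proof of Theorem~\ref{thm:dim}}

The first claim follows from \eqref{eq:master} and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. For the second, let $X=G\sqrt{R\lambda d\tau/(\kappa^2T)}$. With the stated $\alpha$, the first bound equals $5X+\frac{24}5X+6X^2/(R\lambda)$. If $X\le R\lambda/11$, this is at most $11X$. Otherwise Lemma~\ref{lem:smooth} gives $\norm{\nabla J}^2\le R\lambda<11X$. \qed

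\section{Proof of Theorem~\ref{thm:floor}}

If $T<H$, then $2GR/(\alpha T)\ge R\lambda$ and the claim follows from Lemma~\ref{lem:smooth}. We assume $T\ge H$.

\subsection{Supporting Lemmas}

Let $q_t=hm_{t-1}+u_t(s_t)$ and $\tilde\theta_t=\theta_t+\alpha q_t/b_{t-1}$. Note that $\norm{q_t}\le hG+U\le G\tau$.

\begin{lemma}\label{lem:shift}
For a constant stepsize $\alpha$, in every coordinate in which $b_{t-1}>0$,
\[
\tilde\theta_{t+1}-\tilde\theta_t=\alpha\,\frac{\tilde g_t+\rho_t}{b_{t-1}}+\alpha\Big(\frac1{b_t}-\frac1{b_{t-1}}\Big)(m_t+q_{t+1}).
\]
\end{lemma}

\begin{proof}
The left side equals $\alpha(m_t+q_{t+1})/b_t-\alpha q_t/b_{t-1}$, and $m_t+q_{t+1}-q_t=\tilde g_t+\rho_t$.
\end{proof}

The uniform bound on $\tilde g_t$ is of order $G\sqrt H$. The next lemma shows that its root mean square is only of order $G$. It adapts the total variance argument for value functions \citep{azar} to their gradients and to a changing policy.

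\begin{lemma}\label{lem:var}
Under the conditions of Theorem~\ref{thm:floor} and for $T\ge H$, we have $\frac1T\sum_{t=1}^T\E\norm{\tilde g_t}^2\le\frac{25}4G^2$.
\end{lemma}

\begin{proof}
Write $V_t=V_{\theta_t}$. Since $\norm{\theta_{t+1}-\theta_t}\le\alpha K\le cR/(\lambda H)$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:slow}
|V_{t+1}(s)-V_t(s)|\le R,\qquad\norm{\rho_t}\le cR\le U/H .
\end{equation}
Let $\varsigma_t^2$ be the variance of $Q_{\theta_t}(s_t,a)$ under $a\sim\pi_{\theta_t}(\cdot|s_t)$. The score has mean zero, so $\norm{\E[g_t|\F_t]}\le c\varsigma_t$. Jensen's inequality applied to $Q=(1-\gamma)(Hr)+\gamma PV$ gives $Q^2\le HR^2+\gamma P(V^2)$. With \eqref{eq:slow},
\[
\varsigma_t^2\le HR^2+\E[V_t(s_{t+1})^2|\F_t]-V_t(s_t)^2\le3HR^2+\E[V_{t+1}(s_{t+1})^2|\F_t]-V_t(s_t)^2 .
\]
Telescoping gives $\frac1T\sum\E\varsigma_t^2\le3HR^2+H^2R^2/T\le4HR^2$.

Now let $n_t=u_t(s_{t+1})-u_t(s_t)$. By \eqref{eq:poisson}, $\norm{\E[n_t|\F_t]}\le\norm{\nabla_t}+c\varsigma_t$. The expected time average of this quantity is at most $3cR\sqrt H=3U/H$. Using \eqref{eq:slow} again,
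\begin{align*}
\norm{n_t}^2&=\norm{u_t(s_{t+1})}^2-\norm{u_t(s_t)}^2-2\ip{u_t(s_t)}{n_t}\\
&\le\norm{u_{t+1}(s_{t+1})}^2-\norm{u_t(s_t)}^2+2U^2/H-2\ip{u_t(s_t)}{n_t}.
\end{align*}
Hence $\frac1T\sum\E\norm{n_t}^2\le U^2/T+8U^2/H\le9U^2/H=(3G/2)^2$. Since $\tilde g_t=g_t+n_t$, Minkowski's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}

Let $p_t=\nabla J(\tilde\theta_t)-\nabla_t$ and $\varrho=\lambda\alpha K\tau$. By Lemma~\ref{lem:smooth}, both $\norm{p_t}$ and $\norm{\rho_t}$ are at most $\varrho$. Every inner product satisfies
\[
2\ip{x+p}{x+\rho}=\norm x^2+\norm{x+p+\rho}^2-\norm p^2-\norm\rho^2 .
\]
Apply this with the coordinate weights $1/b_{t-1}$, which are $\F_t$-measurable and lie in $[1/G,1/G_0]$. By \eqref{eq:poisson},
\[
\E\Big[\ip{\nabla J(\tilde\theta_t)}{(\tilde g_t+\rho_t)/b_{t-1}}\Big|\F_t\Big]\ge\frac{\norm{\nabla_t}^2}{2G}-\frac{\varrho^2}{G_0}.
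\]
We handle the first term of Lemma~\ref{lem:shift} by smoothness. For the second we use $\norm{\nabla J}\le G/2$ and $\norm{m_t+q_{t+1}}\le2G\tau$. This gives
\[
\frac{\E[J(\tilde\theta_{t+1})-J(\tilde\theta_t)]}\alpha\ge\frac{\E\norm{\nabla_t}^2}{2G}-\frac{\varrho^2}{G_0}-\frac{\lambda\alpha}{G_0^2}\big(\E\norm{\tilde g_t}^2+\varrho^2\big)-G^2\tau\,\E\Big\|\frac1{b_{t-1}}-\frac1{b_t}\Big\|_1 .
\]
The last norms sum over $t$ to at most $d(K-1)/G$. The condition on $\alpha$ gives $\varrho^2/G_0\le\lambda\alpha K^2/2$ and $\varrho\le G/2$. Averaging over $t$ and using Lemma~\ref{lem:var}, we obtain
\[
\frac1{2GT}\sum_{t=1}^T\E\norm{\nabla_t}^2\le\frac R{\alpha T}+\Big(\frac12+\frac{25}4+\frac14\Big)\lambda\alpha K^2+\frac{Gd\tau(K-1)}T .
\]
This is the claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Replace $(r,\theta,\alpha,L,G_0)$ by $(r/R,\,c\theta,\,c\alpha,\,L/c^2,\,G_0/(cR))$. This maps runs of the algorithm to runs of the algorithm, and divides both sides of the claimed bounds by $c^2R^2$ (after rescaling $\epsilon_0$). We may thus assume $R=c=1$, so that $L\ge1$ and $G=2H$.

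In this appendix, $\lesssim$, $\gtrsim$ and $\asymp$ hide \emph{universal} constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$. They may depend on the fixed parameters of the theorem, but are uniform over times and histories. All statements are for sufficiently small $\alpha$.

\subsection{Supporting Lemma}

The next lemma describes the ratchet: undirected motion of $Y$ pushes $Z$ in one direction. Let
\[
f(Y,Z)=4\sin Z\cos Y+\cos2Z .
\]

\begin{lemma}\label{lem:ratchet}
Fix $k_1>0$ and $A_1\ge1$, put $t_*=5(80/k_1+7)$, and let $\Delta>0$ be sufficiently small. Let $Y_t$ be a martingale whose increments are bounded by $1/10$ and have conditional variances in $[k_1\Delta,\Delta/100]$. Let $Z_t$ be adapted, with
\[
Z_{t+1}-Z_t=\Delta\,\iota_t\big(f(Y_t,Z_t)+\varepsilon_t\big),\qquad1\le\iota_t\le A_1,\quad|\varepsilon_t|\le\tfrac12 .
\]
Then $\E[Z_{n_*}-Z_0]\ge2$ for $n_*=\lceil t_*/\Delta\rceil$.
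\end{lemma}

\begin{proof}
The increments of $Z$ are at most $6A_1\Delta\le1/20$ in size. For an integer $j$ and $Z\in[j\pi,j\pi+1/20]$, we have $f\ge1-2\sin^2Z-4|\sin Z|>1/2$. Hence $j_t=\lfloor Z_t/\pi\rfloor$ never decreases.

Condition on the history at any time, and let $j$ be the current value of $j_t$. The process $Y$ cannot jump over the set $j\pi+2\pi\mathbb Z+[-1/10,1/10]$, so it moves by at most $2\pi$ until it enters this set. By optional stopping, the expected entrance time is at most $40/(k_1\Delta)$. So it enters within $80/(k_1\Delta)$ steps with probability at least $1/2$. By Doob's inequality, it then moves by at most $0.9$ during the next $\lceil2\pi/\Delta\rceil\le7/\Delta$ steps, with probability at least $1-0.07/0.81>0.9$.

On this event $(-1)^j\cos Y\ge1/2$ during those steps. As long as $j_t=j$, we then have $f\ge2|\sin Z|+1-2\sin^2Z\ge1$, so $Z$ rises by at least $\Delta/2$ per step. Therefore $j_t$ must increase.

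Thus $j_t$ increases with conditional probability at least $0.45$ in every window of $\lceil(80/k_1+7)/\Delta\rceil$ steps. Four windows fit into $n_*$ steps. Since $Z_{n_*}-Z_0\ge\pi(j_{n_*}-j_0-1)$, we get $\E[Z_{n_*}-Z_0]\ge0.8\pi>2$.
\end{proof}

\subsection{Proof of Part (a)}

\textbf{Step 1: Constructing the instance.}
Write $\theta=(x,z,y_1,\dots,y_{d-2})$ and $y=\sum_iy_i/\sqrt{d-2}$. The policy depends only on the orthonormal coordinates $x,y,z$. Let
\[
b_*=\max\{G_0,(d-2)^{-1/2}\}\le2H,\qquad\text{so that}\quad H/b_*^2\asymp\Xi .
\]
Let $\lambda_0=k_0L\sqrt H$. The universal constants $k_0>0$ and $\Lambda\ge1$ are chosen below, as are two numbers $\ell,\epsilon>0$ that are fixed multiples of $\sqrt\alpha$. Define
\[
Y=\frac y{\Lambda\ell},\qquad Z=\frac z\ell,\qquad\varphi=\epsilon x-\lambda_0\ell^2Z,
\]
\[
W(\theta)=\tfrac18\sin\varphi+\lambda_0\ell^2\Big(-4\cos Z\cos Y+\tfrac12S(\varphi)\sin2Z\Big).
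\]
Here $S:\mathbb R\to[-1,1]$ is a fixed smooth odd function equal to $1$ on $[1/4,\infty)$. Then $|W|\le1/4$, $\norm{\nabla W}=O(\sqrt\alpha)$ and $\norm{\nabla^2W}\lesssim\lambda_0$.

The MDP has actions $\{0,1\}$ and two absorbing states, with rewards $0$ and $1$, in which the policy is uniform. The remaining states form three parts, each of $\zeta$-mass $1/3$.

\emph{The calibrator} is one state, which both actions keep with reward $1$. With $p=1/\log(1/\alpha)$, its policy is
\[
\pi_\theta(1)=p\exp\Big(\frac14\sin x+\frac{b_*}{8H}\sin z\Big).
\]
Its value is $H$ for all $\theta$. The first two derivatives of $\log\pi_\theta(1)$ have norm at most $1$, and those of $\log\pi_\theta(0)$ are $O(p)$.

\emph{The oscillator} has states $j=0,1,2,3$, each of mass $1/12$. Action $1$ earns $1$ and keeps the state. Action $0$ earns $0$ and leads to the absorbing state with reward $0$. With $\nu_j=\frac12+\frac1{10}\sin(y+j\pi/2)$, put
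\[
\pi_\theta(1|j)=\frac{\nu_j}{1-\gamma+\gamma\nu_j},\qquad\pi_\theta(0|j)=\frac{(1-\gamma)(1-\nu_j)}{1-\gamma+\gamma\nu_j}\le\frac{3}{2H}.
\]
The Bellman equation gives $V_\theta(j)=H\nu_j$, and these four values have a constant sum. Each of $\log\nu_j$, $\log(1-\nu_j)$ and $\log(1-\gamma+\gamma\nu_j)$ has first derivative at most $1/4$ and second derivative at most $5/16$ in absolute value. So Assumption~\ref{asp} holds here. Moreover,
\begin{equation}\label{eq:smallscore}
|\partial_y\log\pi_\theta(1|j)|=\frac{|\cos(y+j\pi/2)|}{10H\nu_j(1-\gamma+\gamma\nu_j)}\asymp\frac{|\cos(y+j\pi/2)|}H .
\end{equation}

\emph{The vote} consists of $n$ steps with reward $0$, where $n$ is an odd integer in $[H,H+2]$. Its states record how many times each action has been taken, and its initial state has mass $1/3$. It ends in the absorbing state with reward $1$ if action $1$ has the majority, and in the other one if not. Let $F(q)=\Pr(\mathrm{Bin}(n,q)>n/2)$. In all states of the vote, set $\pi_\theta(1)=F^{-1}(\frac12+W(\theta))$. The initial state then has value $\gamma^nH(\frac12+W)$.

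We check Assumption~\ref{asp} for the vote. We have
\[
F'(q)=n\binom{n-1}{(n-1)/2}\big(q(1-q)\big)^{(n-1)/2}.
\]
Suppose $F(q)\in[1/4,3/4]$. Symmetry and the concavity of $F$ on $[1/2,1]$ give $|q-\frac12|\le\frac14$. Chebyshev's inequality gives $|q-\frac12|\le n^{-1/2}$. Hence $F'(q)\gtrsim\sqrt n$. So $\log\pi_\theta(a)$ is a function of $W$ with first derivative $\lesssim H^{-1/2}$ and second derivative $O(1)$ in absolute value. Its gradient in $\theta$ is $O(\sqrt\alpha)$, and its Hessian has norm $\lesssim k_0L$. We fix $k_0$ so that this norm is at most $L$.

Adding the three parts, $J=\text{const}+\chi W$ with $\chi=\gamma^n/3\in[1/48,1/3]$. Therefore
\begin{equation}\label{eq:grad}
\begin{gathered}
\partial_xJ=\chi\epsilon\big(\tfrac18\cos\varphi+o(1)\big),\qquad|\partial_yJ|\le4\chi\lambda_0\ell/\Lambda,\\
\partial_zJ=\chi\lambda_0\ell\big(4\sin Z\cos Y+S(\varphi)\cos2Z-\tfrac18\cos\varphi+o(1)\big).
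\end{gathered}
\end{equation}

\textbf{Step 2: Controlling the denominators.}
Superscripts $x,y,z$ denote components in these directions. All coordinates $y_i$ receive the gradient $g^y_t/\sqrt{d-2}$, so they share one denominator, which we call $b_t^y$. Then $y$ moves by $\alpha m_t^y/b_t^y$ at time $t$.

By \eqref{eq:smallscore}, and because $\hat Q=0$ after action $0$ in the oscillator, we always have $|g^y_t|\le2$. Also $|g_t^z|\le b_*/4$. Hence $b_t^y\le2b_*$ and $b_t^z\le b_*$ for all $t$.

Let $t_0=\lceil\alpha^{-1/4}\rceil$. By \eqref{eq:basic}, $\theta_t=o(1)$ for $t\le t_0$. Fix an integer $n_2\ge1$ with $\beta_2^{n_2}\le1/2$. If a coordinate of the gradient has magnitude at least $g$ for $n_2$ consecutive steps, its denominator is at least $g/\sqrt2$ from then on. Consider the following pattern:
\begin{itemize}
\item a restart into the calibrator, then $n_2$ steps there with action $1$ and $\hat Q\ge H/2$;
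\item then a restart into oscillator state $0$, then $n_2$ steps there with action $1$ and $\hat Q\ge H/2$.
\end{itemize}
The event $\hat Q\ge H/2$ only requires a long enough rollout with all rewards equal to $1$, so its probability is bounded below independently of $\alpha$. From any history, the pattern thus occurs in the next $2n_2+1$ steps with probability at least a constant times $p^{n_2}$. Since $t_0p^{n_2}\to\infty$, it is completed before time $t_0$ with probability $1-o(1)$. Its first half has $|g^x|\gtrsim H$ and $|g^z|\gtrsim b_*$, and its second half has $|g^y|\gtrsim1$. From now on we condition on this event, which belongs to $\F_{t_0}$. For all $t\ge t_0$ and a universal $A_1$,
\begin{equation}\label{eq:cal}
b_{t-1}^x\gtrsim H,\qquad b_{t-1}^y\asymp b_*,\qquad1\le b_*/b^z_{t-1}\le A_1 .
\end{equation}

\textbf{Step 3: Decomposing the motion.}
Let $\xi_t=\tilde g_t-\nabla_t$, which by \eqref{eq:poisson} is a bounded martingale difference sequence. We sum Lemma~\ref{lem:shift}. Here $\rho_t=O(\alpha)$, the vectors $m_t,q_t$ are bounded, and $1/b_t$ is monotone and bounded by \eqref{eq:cal}. Thus, for all $t_0\le s\le t$,
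\begin{equation}\label{eq:decomp}
\theta_t-\theta_s=\alpha\sum_{k=s}^{t-1}\frac{\nabla_k+\xi_k+O(\alpha)}{b_{k-1}}+O(\alpha).
\end{equation}
We claim that, whatever the current state,
\begin{equation}\label{eq:noise}
\E[(\xi_t^z)^2|\F_t]=o(1),\qquad\E[(\xi_t^y)^2|\F_t]\asymp H .
\end{equation}
For $z$, note that $u_t^z=O(\sqrt\alpha)$ everywhere. Also $g^z_t=O(\sqrt\alpha)$ outside the calibrator, and it has second moment $O(p)$ inside.

For $y$, we have $u_t^y(j)=\frac H{10}\cos(y+j\pi/2)$ on the oscillator and $u_t^y=o(1)$ elsewhere. So $u^y_t(s_{t+1})-u_t^y(s_t)=o(1)$ unless there is a restart or action $0$ is taken in the oscillator. These events have total probability at most $5/(2H)$, and on them the difference is $\lesssim H$ in size. With $|g_t^y|\le2$, this gives the upper bound. For the lower bound, condition also on $g_t$ and $\omega_t$. A restart has probability $1/H$. The four oscillator values of $u_t^y$ have sum $0$ and sum of squares $H^2/50$, so the variance of $u_t^y$ under $\zeta$ is at least $H^2/600$. Hence $\E[(\xi_t^y)^2|\F_t]\ge H/600$, which proves \eqref{eq:noise}.

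Now set
\[
\Delta=\frac{\alpha\chi\lambda_0}{b_*},\qquad\ell^2=\frac{A_2\,\alpha^2H}{\Lambda^2b_*^2\Delta},\qquad\epsilon^2=\frac{k_2\lambda_0\ell^2\Delta H}\alpha,
\]
with universal constants $A_2,k_2$. The martingale increments of $Y$ in \eqref{eq:decomp} are $\alpha\xi^y_k/(\Lambda\ell b^y_{k-1})=O(\sqrt\alpha)$. By \eqref{eq:cal} and \eqref{eq:noise}, their conditional variances are $\asymp\Delta/A_2$. Fix $A_2$ so that they lie in $[k_1\Delta,\Delta/100]$ for a universal $k_1>0$. Neither constant depends on $\Lambda$ or $k_2$. Take $t_*$ and $n_*$ from Lemma~\ref{lem:ratchet}, and note that $n_*=O(1/\alpha)$.

\textbf{Step 4: Showing that the ratchet pushes $\varphi$ toward zero.}
Consider a block $s\le t\le s+n_*$ with $s\ge t_0$, and condition on $\F_s$. Write $Y_t,Z_t,\varphi_t,x_t$ for the values at $\theta_t$. The function $\varphi$ is linear with gradient $O(\sqrt\alpha)$. By \eqref{eq:basic}, and by \eqref{eq:decomp} with $\nabla_k=O(\sqrt\alpha)$, respectively,
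\begin{equation}\label{eq:block}
|\varphi_t-\varphi_s|=O(\sqrt\alpha)\ \text{ surely},\qquad\E(\varphi_{s+n_*}-\varphi_s)^2=O(\alpha^2).
\end{equation}

Suppose that $\varphi_s\ge1/2$. Then $S(\varphi_t)=1$ throughout the block. Let $M^Y_t$ and $M^Z_t$ be the martingale parts of $Y_t-Y_s$ and $Z_t-Z_s$ in \eqref{eq:decomp}, and put $Y'_t=Y_s+M_t^Y$. By \eqref{eq:grad} and \eqref{eq:cal}, the gradient term moves $Y$ by $\lesssim\Delta/\Lambda^2$ per step. The two error terms of \eqref{eq:decomp} move $Y$ and $Z$ by $o(1)$ over the whole block. We can therefore fix a universal $\Lambda$ such that $|Y_t-Y_t'|\le1/100$ in the block.

Let $t_1$ be the first time at which $|M_t^Z|>1/100$. Define $Z'_s=Z_s$ and
\[
Z'_{t+1}-Z'_t=\begin{cases}\alpha\,\partial_zJ(\theta_t)/(\ell b^z_{t-1}),&t<t_1,\\ \Delta f(Y'_t,Z'_t),&t\ge t_1.\end{cases}
\]
For $t<t_1$ we have $|Z_t-Z'_t|\le1/100+o(1)$. Since $|\partial_Yf|\le4$ and $|\partial_Zf|\le6$, equation \eqref{eq:grad} shows that $(Y',Z')$ satisfies the hypotheses of Lemma~\ref{lem:ratchet}. Indeed, before $t_1$ we have $\iota_t=b_*/b^z_{t-1}$ and $|\varepsilon_t|\le\frac18+\frac1{10}+o(1)$.

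By \eqref{eq:noise}, $\E(M^Z_{s+n_*})^2=o(1)$. Doob's inequality gives $\Pr(t_1\le s+n_*)=o(1)$. The total drifts of $Z$ and $Z'$ over the block are surely $O(1)$. Hence $\E|Z_{s+n_*}-Z'_{s+n_*}|=o(1)$, and Lemma~\ref{lem:ratchet} yields
\[
\E[Z_{s+n_*}-Z_s]\ge1 .
\]
For the direction $x$, equations \eqref{eq:grad}--\eqref{eq:decomp} give
\[
\epsilon\,\big|\E[x_{s+n_*}-x_s]\big|\lesssim\frac{n_*\alpha\epsilon^2}H+O(\alpha^{3/2})\lesssim k_2t_*\lambda_0\ell^2 .
\]
Fix $k_2$ so that the left side is at most $\lambda_0\ell^2/2$. Then $\E[\varphi_{s+n_*}-\varphi_s]\le-\lambda_0\ell^2/2$.

If $\varphi_s\le-1/2$, then $S=-1$ throughout the block. Since $-(4\sin Z\cos Y-\cos2Z)=f(Y,-Z)$, the same argument applies to $-Z$. In both cases,
\begin{equation}\label{eq:drift}
\E\big[|\varphi_{s+n_*}|-|\varphi_s|\,\big|\,\F_s\big]\le-\lambda_0\ell^2/2\qquad\text{if }|\varphi_s|\ge1/2 .
\end{equation}

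\textbf{Step 5: Confining $\varphi$ for all times.}
We use the exponential drift argument of \citet{hajek}. Let $\vartheta=\alpha^{-1/4}$, and recall that $\lambda_0\ell^2$ is a fixed multiple of $\alpha$. From \eqref{eq:block}, \eqref{eq:drift} and $e^v\le1+v+v^2$ for $|v|\le1$, we obtain for every value of $\varphi_s$ that
\[
\E\big[e^{\vartheta|\varphi_{s+n_*}|}\big|\F_s\big]\le\Big(1-\frac{\vartheta\lambda_0\ell^2}4\Big)e^{\vartheta|\varphi_s|}+e^{0.6\vartheta}.
\]
Since $\varphi_{t_0}=o(1)$, induction gives $\E e^{\vartheta|\varphi_s|}\le4e^{0.6\vartheta}/(\vartheta\lambda_0\ell^2)$ at all times $s=t_0+in_*$, $i\ge0$. By Markov's inequality, $\Pr(|\varphi_s|>0.9)=o(1)$ uniformly over these times.

Now use \eqref{eq:block} within blocks, use $\theta_t=o(1)$ before $t_0$, and remove the conditioning of Step 2. We find that $\Pr(|\varphi_t|\le1)\ge1/2$ for every $t\ge1$. When $|\varphi_t|\le1$, equation \eqref{eq:grad} gives $\partial_xJ(\theta_t)\gtrsim\epsilon$. Therefore
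\[
\inf_{t\ge1}\E\norm{\nabla J(\theta_t)}^2\gtrsim\epsilon^2\asymp\alpha H\lambda_0\cdot\frac H{b_*^2}\asymp\alpha G\lambda_L\Xi .
\]
This proves part (a). \qed

\subsection{Proof of Part (b)}

Use the same MDP with $W=\frac18\sin(\epsilon x)$ and $\epsilon^2=k_3\min\{G/(\alpha T),\epsilon_0\}$, where $k_3\le1$ is universal. Take $\epsilon_0$ small enough that the vote satisfies Assumption~\ref{asp}.

As in Step 2, we have $x_t=o(1)$ for $t\le t_0$, and with probability $1-o(1)$ we have $b^x_{t-1}\gtrsim H$ for all $t\ge t_0$. On this event the $x$-coordinate of \eqref{eq:decomp} holds. Its inner error is $\rho^x_k=O(\epsilon^2\alpha)$, because $\partial_xV_\theta(s)$ depends only on $x$ and has derivative $O(\epsilon^2)$.

Up to time $T$, the drift of $\epsilon x_t$ is therefore $\lesssim\epsilon^2\alpha T/H\le2k_3$ in size. Fix $k_3$ so that it is at most $1/2$. The martingale part of $\epsilon x_t$ has variance $O(\epsilon^2\alpha^2T)=O(\alpha)$. These estimates are uniform in $T$. Hence $\Pr(|\epsilon x_t|\le1)\ge1/2$ for every $t\le T$. Since $\partial_xJ=\frac\chi8\epsilon\cos(\epsilon x)$, we conclude that $\min_{t\le T}\E\norm{\nabla J(\theta_t)}^2\gtrsim\epsilon^2$. \qed

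\end{document}
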